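# The largest complexity of a quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum complexity of an operator system $\mathcal S\subseteq M_n$, introduced by Levene, Paulsen and Todorov, is the least output dimension of a quantum channel whose non-commutative confusability graph is $\mathcal S$. We show that its maximum over all operator subsystems of $M_n$ is $n^2/2+O(n^{3/2})$. This is asymptotically twice the maximum for classical channels with $n$ inputs, which is given by the Erdős–Goodman–Pósa theorem. Among operator systems of dimension $d$, the maximum is asymptotic to $\sqrt{d(n^2-d)}$ whenever both $d$ and $n^2-d$ tend to infinity. The same asymptotics hold for the regularised complexity. The upper bound comes from a rank reduction theorem of Barvinok–Pataki type which preserves the linear span of the blocks of a positive matrix.

## I. Introduction

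Shannon [9] attached to every classical channel a *confusability graph*, which governs its zero-error behaviour. The least size of an output alphabet with which a given graph can be realised is the intersection number of that graph [6, Proposition II.3]. A theorem of Erdős, Goodman and Pósa [5] therefore has the following meaning for channels. If $n\ge4$, then $\lfloor n^2/4\rfloor$ output symbols suffice for every confusability graph on $n$ inputs, and the balanced complete bipartite graph needs that many.

For a quantum channel $\Phi\colon M_n\to M_k$ with Kraus operators $A_p$, Duan, Severini and Winter [4] replaced the confusability graph by the operator system $\mathcal S_\Phi=\operatorname{span}\{A_p^*A_q\}_{p,q}$. Levene, Paulsen and Todorov [6] then defined the *quantum complexity* $\gamma(\mathcal S)$ of an operator system $\mathcal S\subseteq M_n$ as the least $k$ for which $\mathcal S=\mathcal S_\Phi$ for some channel $\Phi\colon M_n\to M_k$.

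We ask for the quantum counterpart of the Erdős–Goodman–Pósa theorem: how large can $\gamma(\mathcal S)$ be? Set
$$\Gamma(n,d)=\max\{\gamma(\mathcal S):\mathcal S\subseteq M_n,\ \dim\mathcal S=d\},\qquad \Gamma(n)=\max_d\Gamma(n,d).$$
The bound $\Gamma(n)\le2n^2$ appears in [6, Corollary IV.2]. A construction of Shirokov and Shulman [10, Proposition 2] gives the stronger estimate $\Gamma(n,d)\le n\lceil\sqrt d\,\rceil\le n^2$. In the other direction, graph operator systems have $\gamma\le n$, and direct sums of the example in [6, Proposition IV.12] reach $3n/2$. We know of no earlier superlinear lower bound.

We will prove that
$$\lceil\sqrt d\,\rceil\,\lfloor\sqrt{n^2-d}\rfloor\ \le\ \Gamma(n,d)\ \le\ \Big(\big(d(n^2-d)\big)^{1/4}+13\sqrt n\Big)^2$$
for all $1\le d\le n^2$ (Theorem V.1). Thus the largest complexity is asymptotically the geometric mean of the dimension and the codimension, provided that both tend to infinity. In particular,
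$$\tfrac12n^2-2\ \le\ \Gamma(n)\ \le\ \tfrac12n^2+O(n^{3/2}).$$
Realising many copies of $\mathcal S$ at once does not change these asymptotics (Corollary V.2).

The lower bound is explicit and short, and most of our work concerns the upper bound. By [6, Proposition IV.7], one must find a positive block matrix of small rank whose blocks span $\mathcal S$. If the blocks only had to *belong* to $\mathcal S$, the rank reduction argument of Barvinok [1] and Pataki [8] would apply: one moves to the boundary of the current face of the positive cone until that face is small. Such a move may shrink the span of the blocks. We show that, for a suitably generic face, this can happen along the whole boundary only if the face is already small. One ingredient is to bound the signature of a Hessian along a determinantal locus. That idea comes from the work of Mignon and Ressayre [7] and Yabe [12] on determinantal complexity.

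Section II contains the lower bound. In Section III we study the local geometry of positive block matrices of fixed rank, and in Section IV we prove the rank reduction theorem. Section V draws the conclusions for complexity. The Appendix lists the standard facts about semialgebraic sets that we use.

An *operator system* in $M_n$ is a self-adjoint subspace containing $I$. For a self-adjoint space $\mathcal V$ of matrices, $\mathcal V^h$ denotes the real space of its Hermitian elements. Orthogonal complements in $M_n$ refer to the trace inner product, $\|\cdot\|$ is the operator norm, and *positive* means positive semidefinite. We write $M_{k,n}$ for the $k\times n$ complex matrices and $B^\dagger$ for the Moore–Penrose inverse of $B$.

## II. Operator systems of large complexity

Weaver [11, Proposition 3.2] used operator systems with a scalar corner in the quantum Turán problem. We impose one further condition: the scalar must be the normalised trace $\tau(X)=\frac1n\operatorname{tr}X$ of the whole matrix. This prevents a non-zero Kraus operator from vanishing on the corner.

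**Proposition II.1.** *Let $\mathcal S\subseteq M_n$ be an operator system of dimension $d$, and let $P\in M_n$ be a projection of rank $a$ such that*
$$\|PXP-\tau(X)P\|\le\frac{\|X\|}{2n^2},\qquad X\in\mathcal S.$$
*Then $\gamma(\mathcal S)\ge a\lceil\sqrt d\,\rceil$.*

*Proof.* Let $\Phi\colon M_n\to M_k$ be a channel with $\mathcal S_\Phi=\mathcal S$. The span of its Kraus operators has dimension at least $m=\lceil\sqrt d\,\rceil$. Choose $A_1,\dots,A_m$ in this span with $\tau(A_p^*A_q)=\delta_{pq}$. Then $A_p^*A_q\in\mathcal S$ and $\|A_p\|^2\le n$, so
$$\|PA_p^*A_qP-\delta_{pq}P\|\le\frac1{2n}.$$
As $m\le n$, the operator $[PA_p^*A_qP]_{p,q}$ on $(\operatorname{ran}P)^m$ is within $1/2$ of the identity. It thus has rank $ma$, and it factors through $\mathbb C^k$. $\square$

**Corollary II.2.** *Let $1\le d\le n^2$ and $a=\lfloor\sqrt{n^2-d}\rfloor$. There is an operator system $\mathcal S\subseteq M_n$ of dimension $d$ such that*
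$$\gamma(\mathcal S)\ge a\lceil\sqrt d\,\rceil\quad\text{and}\quad\gamma(\mathcal S^{\otimes r})\ge(a\sqrt d)^r\quad\text{for all }r\in\mathbb N.$$

*Proof.* Let $P$ be a projection of rank $a$. The operator system
$$\{X\in M_n:PXP=\tau(X)P\}$$
has dimension at least $n^2-a^2\ge d$. Let $\mathcal S$ be any operator subsystem of it of dimension $d$, and apply Proposition II.1 to $\mathcal S^{\otimes r}$ and $P^{\otimes r}$. $\square$

**Remark II.3.** The hypothesis of Proposition II.1 also holds for every $d$-dimensional operator system close enough to the one just constructed. The bound $\gamma\ge a\lceil\sqrt d\,\rceil$ therefore holds on a non-empty open set of $d$-dimensional operator systems.

## III. Positive block matrices

Throughout Sections III and IV, we fix an operator system $\mathcal S\subseteq M_n$ and put
$$d=\dim\mathcal S,\qquad c=n^2-d,\qquad m=\lceil\sqrt d\,\rceil,\qquad\mathcal L=M_m(\mathcal S)^h.$$
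The real codimension of $\mathcal L$ in $M_{mn}^h$ is $m^2c$. Call $Z=[Z_{pq}]\in\mathcal L$ *spanning* if its blocks span $\mathcal S$. Define
$$\Psi_Z\colon M_n^h\to M_m^h,\qquad\Psi_Z(H)=[\operatorname{tr}(Z_{pq}H)]_{p,q}.$$
This map vanishes on $(\mathcal S^\perp)^h$. The matrix $Z$ is spanning precisely when that is the whole kernel, that is, when $\operatorname{rank}\Psi_Z=d$. In particular, spanning is an open condition.

**Lemma III.1.** *If $B\in\mathcal L$ is positive and spanning, then $\gamma(\mathcal S)\le\operatorname{rank}B+n$.*

*Proof.* Rescale $B$ so that $G=\sum_pB_{pp}\le I$. The positive matrix $B\oplus(I-G)\in M_{m+1}(\mathcal S)$ has rank $l\le\operatorname{rank}B+n$, so it equals $[A_p^*A_q]$ for some $A_1,\dots,A_{m+1}\in M_{l,n}$. These satisfy $\sum_pA_p^*A_p=I$, and the resulting channel has confusability graph $\mathcal S$. $\square$

Let $X_l$ be the set of positive elements of $\mathcal L$ of rank $l$. For $B\in X_l$, let $P_B$ be the projection onto $\ker B$, and set
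$$L_B=\{Z\in\mathcal L:ZP_B=0\},\qquad T_B=\{Z\in\mathcal L:P_BZP_B=0\}.$$
Thus $L_B$ is the span of the face of the positive cone of $\mathcal L$ generated by $B$.

Suppose that $B(s)$ is a smooth curve with values in $X_l$. Write $B=B(0)$, $P=P_B$ and $Z=\dot B$, where dots denote derivatives at $0$. Since the rank is constant, $P_{B(s)}$ is smooth. Differentiating $B(s)P_{B(s)}=0$ gives $PZP=0$ and $(I-P)\dot P=-B^\dagger ZP$. Differentiating again, we obtain
$$Z\in T_B\qquad\text{and}\qquad P\ddot BP=2PZB^\dagger ZP.\tag{1}$$
Similarly, if $R(s)\in L_{B(s)}$ is smooth, then differentiating $R(s)P_{B(s)}=0$ gives
$$\dot RP=R(0)B^\dagger ZP.\tag{2}$$

**Definition III.2.** A matrix $B\in X_l$ is *regular* if there is a smooth map from a manifold to $\mathcal L$, with values in $X_l$, which takes the value $B$ at a point where its derivative has range $T_B$. A regular matrix $B$ is *deficient* if $\operatorname{rank}\Psi$ is constant and smaller than $d$ on a neighbourhood of $B$ in $X_l$.

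**Lemma III.3.** *Near a regular matrix $B$, the set $X_l$ is a smooth submanifold of $\mathcal L$, with tangent space $T_B$ at $B$. The regular matrices form an open subset of $X_l$, and so do the deficient ones.*

*Proof.* Write $P=P_B$. For $Z\in\mathcal L$ near $B$, let $\sigma(Z)$ be the Schur complement of the compression of $Z$ to $\operatorname{ran}B$. This is a Hermitian operator on $\ker B$, and it vanishes when $Z\in X_l$. The derivative of $\sigma$ at $B$ is $Z\mapsto PZP$. Composing $\sigma$ with a linear projection onto $P\mathcal LP$ therefore gives a submersion at $B$. Near $B$, its zero set is a manifold $M\supseteq X_l$ with tangent space $T_B$ at $B$.

The map in Definition III.2 is a submersion into $M$ at the given point, so $X_l=M$ near $B$. At a nearby point $B_1\in X_l$, the tangent space of $M$ is contained in $T_{B_1}$ by (1), while $\dim T_{B_1}\le\dim T_B$ by semicontinuity. The two spaces are thus equal, and $B_1$ is regular. The assertion about deficient matrices follows. $\square$

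We will use the following observation twice.

> $(*)$ If a Hermitian form $f$ on a complex vector space satisfies $f(v,v)=0$ on a real subspace of real codimension $D$, then $\operatorname{rank}f\le D$.

Indeed, a complex subspace on which $f$ is definite meets that real subspace trivially. The positive and negative indices of $f$ are therefore each at most $D/2$.

**Proposition III.4.** *Let $B\in X_l$ be deficient, let $P=P_B$, and let $H\in\mathcal S^h$ satisfy $\Psi_B(H)=0$. There exist $W=PWP\in M_{mn}^h$ and $\xi\in\mathbb C^m$ with the following properties, where $J\colon\mathbb C^n\to\mathbb C^m\otimes\mathbb C^n$ is the map $w\mapsto\xi\otimes w$.*

(i) *The matrix $\widetilde H=J^*WJ$ lies in $H+\mathcal S^\perp$.*

(ii) *If $Z\in T_B$ and $\Psi_Z(H)=0$, then $\operatorname{tr}(WZB^\dagger Z)=0$.*

*Moreover, the rank $e$ of the real linear map $Z\mapsto\Psi_Z(H)$ on $T_B$ satisfies*
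$$e\le d\qquad\text{and}\qquad le\le4nm(c+1).\tag{3}$$

*Proof.* Since $\operatorname{rank}\Psi_B<d\le m^2$, there is a non-zero $x\in M_m^h$ orthogonal to the range of $\Psi_B$. After replacing $x$ by $-x$ if necessary, choose $\xi$ with $\xi^*x\xi=1$.

The rank of $\Psi$ is locally constant. Hence there is a smooth map $h$ from a neighbourhood of $B$ in $X_l$ to $\mathcal S^h$, with $h(B)=H$ and $\Psi_{B_1}(h(B_1))=0$ for all $B_1$. Given $Z\in T_B$, take a curve $B(s)$ in $X_l$ through $B$ with velocity $Z$, and put $H(s)=h(B(s))$. Then
$$\Psi_Z(H)+\Psi_B(\dot H)=0,\qquad\Psi_{\ddot B}(H)+2\Psi_Z(\dot H)+\Psi_B(\ddot H)=0.\tag{4}$$
This construction applies to every element of $\mathcal S^h\cap\ker\Psi_B$, so the first identity yields
$$\operatorname{tr}(x\Psi_Z(H_1))=0,\qquad Z\in T_B,\quad H_1\in\mathcal S^h\cap\ker\Psi_B.\tag{5}$$
In particular, the functional $Z\mapsto\operatorname{tr}(x\Psi_Z(H))$ on $\mathcal L$ factors through $Z\mapsto PZP$. It can therefore be written as $\operatorname{tr}(WZ)$ for a Hermitian $W=PWP$. Taking $Z=JXJ^*=\xi\xi^*\otimes X$ with $X\in\mathcal S^h$ gives $\operatorname{tr}(\widetilde HX)=\operatorname{tr}(HX)$, which is (i).

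Suppose that $Z\in T_B$ and $\Psi_Z(H)=0$. By (4), $\dot H\in\ker\Psi_B$. Pair the second identity in (4) with $x$ and use (5) to obtain $\operatorname{tr}(W\ddot B)=0$. Now (ii) follows from (1).

The first identity in (4) shows that $e$ is at most the rank of the derivative of $h$ at $B$. Thus $e\le d$. For the remaining inequality we may assume that $l\ge1$. Write $B=F^*F$ with $F=[F_1\ \cdots\ F_m]\in M_{l,mn}$ surjective. Consider the matrices $C\in M_{l,n}$ such that
$$F_p^*C\in\mathcal S\quad\text{and}\quad\operatorname{tr}(F_p^*CH)=0,\qquad p=1,\dots,m.$$
They form a subspace of complex codimension at most $m(c+1)$. For such a $C$, the matrix $Z=F^*CJ^*+JC^*F$ belongs to $T_B$ and satisfies $\Psi_Z(H)=0$. Since $ZP=F^*CJ^*P$ and $FB^\dagger F^*=I$, part (ii) gives $\operatorname{tr}(C\widetilde HC^*)=0$. The form $\operatorname{tr}(C\widetilde HC^*)$ on $M_{l,n}$ has rank $l\operatorname{rank}\widetilde H$, so $(*)$ gives
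$$\operatorname{rank}\widetilde H\le2m(c+1)/l.$$

Every $B_1\in X_l$ near $B$ is deficient, and the same argument applies to $B_1$ and $h(B_1)$. Near $B$, the map $h$ therefore takes its values in the orthogonal projection onto $\mathcal S^h$ of the set of Hermitian matrices of rank at most $2m(c+1)/l$. By (A1) and (A2) of the Appendix, this projection has dimension at most $4nm(c+1)/l$. By (A3), the same number bounds the rank of the derivative of $h$. $\square$

## IV. Rank reduction

Positive definite elements of $\mathcal L$ are regular, and some of them are spanning. Indeed, let $I,H_2,\dots,H_d$ be a basis of $\mathcal S^h$, and let $I,x_2,\dots,x_d$ be linearly independent in $M_m^h$. Then $I+\varepsilon\sum_{j\ge2}x_j\otimes H_j$ is positive definite and spanning for small $\varepsilon>0$.

*Let $k$ be the least rank of a regular spanning matrix.* We will bound $k$ by bounding the dimension of the face generated by such a matrix. The first step is to choose that matrix generically.

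Consider the regular spanning matrices in $X_k$ for which $\dim L_B$ is as small as possible. They form an open subset of $X_k$. Let $\Omega$ be one of its connected components. Then $\Omega$ is a manifold, and
$$\mathcal E=\{(B,Z):B\in\Omega,\ Z\in L_B\}$$
is a smooth vector bundle over it. For $(B,Z)\in\mathcal E$, let $\lambda(B,Z)$ be the least eigenvalue of $B^\dagger Z$ on $\operatorname{ran}B$, and put
$$\pi(B,Z)=Z-\lambda(B,Z)B.$$
This is a positive element of $L_B$ of rank less than $k$, and it depends continuously on $(B,Z)$.

The functions $\operatorname{rank}\pi$ and $\operatorname{rank}\Psi_\pi$ are bounded, integer-valued and lower semicontinuous. The set $\mathcal E^\circ$ of points near which both are constant is therefore open and dense in $\mathcal E$. On $\mathcal E^\circ$ the eigenvalue $\lambda$ has locally constant multiplicity, so $\lambda$ and $\pi$ are smooth there.

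There is a $B\in\Omega$ for which $\mathcal E^\circ$ meets the fibre $L_B$ in a dense set. To see this, trivialise $\mathcal E$ locally and take a countable base of non-empty open sets for the fibre. For each basic set, the points $B$ over which $\mathcal E^\circ$ meets that set form a dense open set. Baire's theorem gives a point lying in all of these sets.

Fix such a $B$, and put $P=P_B$. Write $B=A^*A$, where $A=[A_1\ \cdots\ A_m]\in M_{k,mn}$ is surjective, and set
$$L=\{Y\in M_k^h:A^*YA\in\mathcal L\},\qquad\mathcal T=\{D\in M_{k,mn}:A^*D=ZP\text{ for some }Z\in\mathcal L\}.$$
The map $Y\mapsto A^*YA$ identifies $L$ with $L_B$. Note that $I\in L$ and
$$\dim L\ge k^2-m^2c.\tag{6}$$

Let $\Sigma$ be the set of elements of $L$ whose least eigenvalue is $0$. Call $Y\in\Sigma$ *stable* if $(B,A^*YA)\in\mathcal E^\circ$. The map $\pi$, and hence the set $\mathcal E^\circ$, is invariant under $(B_1,Z)\mapsto(B_1,Z+tB_1)$ for $t\in\mathbb R$. It follows that the stable points form a dense open subset of $\Sigma$. Near a stable point, the least eigenvalue is a smooth function on $L$ with derivative $1$ in the direction $I$. Thus $\Sigma$ is a smooth hypersurface there.

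We record one elementary fact:
$$\text{if }Y+sZ\ge0\text{ for all real }s\text{ near }0,\text{ then }Z\ker Y=0.\tag{7}$$
Indeed, for $v\in\ker Y$ the hypothesis forces $v^*Zv=0$. Hence $v^*(Y+sZ)v=0$, and so $(Y+sZ)v=0$.

**Lemma IV.1.** *If $Y\in L$ and $D\in\mathcal T$, then $YD\in\mathcal T$.*

*Proof.* Let $Z\in\mathcal L$ satisfy $ZP=A^*D$. Then $Z\in T_B$, so there is a curve $B(s)$ in $\Omega$ through $B$ with velocity $Z$. Lift it to a curve $(B(s),R(s))$ in $\mathcal E$ with $R(0)=A^*YA$. Since $AB^\dagger A^*=I$, equation (2) gives $\dot RP=A^*YD$. $\square$

**Lemma IV.2.** *Let $Y\in\Sigma$ be stable, with $\mu=\dim\ker Y$, and put $B'=A^*YA$.*

(i) *For each $D\in\mathcal T$ there is a $Z\in T_{B'}$ with $ZP=A^*YD$.*

(ii) *The matrix $B'\in X_{k-\mu}$ is deficient.*

(iii) *If $Z\in L$ annihilates a non-zero vector of $\ker Y$, then $Z\ker Y=0$.*

*Proof.* Let $\mathcal R$ be the range of the derivative of $\pi$ at $(B,B')$. Near this point, $\pi$ takes its values in $X_{k-\mu}$. Since $\pi(B,B')=B'$, we have $\mathcal R\subseteq T_{B'}$ by (1).

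(i) In the proof of Lemma IV.1, replace $R(s)$ by $\pi(B(s),R(s))$. This is again a smooth curve in $L_{B(s)}$ starting at $B'$. Its velocity $Z_D$ lies in $\mathcal R$ and satisfies $Z_DP=A^*YD$.

(ii) We first show that $\mathcal R=T_{B'}$. Let $Z\in T_{B'}$. Since $P\le P_{B'}$, the range of $ZP$ is contained in $\operatorname{ran}B'=A^*\operatorname{ran}Y$. Thus $ZP=A^*D'$ for some $D'\in\mathcal T$ with $\operatorname{ran}D'\subseteq\operatorname{ran}Y$. As $Y^\dagger$ is a real polynomial in $Y$, Lemma IV.1 shows that $D=Y^\dagger D'\in\mathcal T$. Then $Z_DP=ZP$, so
$$Z_1:=Z-Z_D\in L_B\cap T_{B'}.$$
The derivative of $\pi$ along the fibre $L_B$ in the direction $Z_1$ has the form $Z_1-tB$, and it belongs to $T_{B'}$. Since $B\notin T_{B'}$, we have $t=0$. Hence $Z_1\in\mathcal R$, and so $Z\in\mathcal R$.

Consequently $B'$ is regular, and by Lemma III.3 the map $\pi$ is a submersion into $X_{k-\mu}$ at $(B,B')$. The definition of $\mathcal E^\circ$ now shows that $\operatorname{rank}\Psi$ is constant near $B'$ in $X_{k-\mu}$. By the minimality of $k$, this constant is smaller than $d$.

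(iii) For small $s$, exactly $\mu$ eigenvalues of $Y+sZ$ are close to $0$. By stability, they all equal its least eigenvalue. By hypothesis, one of them is $0$. Hence $Y+sZ\ge0$, and (7) applies. $\square$

Lemma IV.1 allows us to pass from $L$ to the complex algebra $\mathfrak A$ that it generates. This is a unital $*$-subalgebra of $M_k$, so after a unitary identification we have
$$\mathbb C^k=\bigoplus_i\mathbb C^{r_i}\otimes\mathbb C^{\nu_i},\qquad\mathfrak A=\bigoplus_iM_{r_i}\otimes I_{\nu_i},\qquad\sum_ir_i\nu_i=k.$$
The left $\mathfrak A$-module $\mathcal K\subseteq M_{k,n}$ generated by $A_1,\dots,A_m$ has the form
$$\mathcal K=\bigoplus_i\mathbb C^{r_i}\otimes\mathcal K_i$$
for some subspaces $\mathcal K_i\subseteq M_{\nu_i,n}$. For $H\in M_n^h$, let $\varphi_i(H)$ be the Hermitian form $(C,C')\mapsto\operatorname{tr}(CHC'^*)$ on $\mathcal K_i$. If $G=\bigoplus_iG_i\otimes I_{\nu_i}\in\mathfrak A^h$, then
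$$\text{the form }(C,C')\mapsto\operatorname{tr}(GCHC'^*)\text{ on }\mathcal K\text{ is }\bigoplus_iG_i\otimes\varphi_i(H).\tag{8}$$
The entries of $\Psi_{A^*GA}(H)$ are the values of this form on the pairs $(A_q,A_p)$.

The next proposition says that, at a stable point, the failure to span is witnessed by a matrix whose forms $\varphi_i$ have small rank whenever $r_i$ is large. Put
$$\kappa=m\sqrt{c+1},$$
and note that $\kappa^2\ge d(c+1)\ge n^2$.

**Proposition IV.3.** *Suppose that $k\ge\kappa$. Let $Y\in\Sigma$ be stable, with $\mu=\dim\ker Y$. Then there exists $\widetilde H\in M_n^h\setminus\mathcal S^\perp$ such that*
$$\Psi_{A^*YA}(\widetilde H)=0\qquad\text{and}\qquad\sum_ir_i\operatorname{rank}\varphi_i(\widetilde H)\le10\mu k.$$

*Proof.* Put $B'=A^*YA$ and $P'=P_{B'}$. By Lemma IV.2, $B'$ is deficient. Choose a non-zero $H\in\mathcal S^h\cap\ker\Psi_{B'}$, and let $W$, $J$, $\widetilde H$ and $e$ be given by Proposition III.4 for $B'$ and $H$. Then $\widetilde H\notin\mathcal S^\perp$ and $\Psi_{B'}(\widetilde H)=0$.

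We claim that $e\le7\mu k$. If $d\le c+1$, then (3) gives $e\le d\le\kappa\le k$. Otherwise $n^2\le2d\le2m^2$, and (3), with $l=k-\mu$, gives
$$ke\le4nm(c+1)+\mu d\le(4\sqrt2+\mu)\kappa^2\le7\mu k^2.$$

Next we check that $CJ^*P\in\mathcal T$ for every $C\in\mathcal K$. If $C$ is in the complex span of the $A_p$, then $Z=A^*CJ^*+JC^*A$ belongs to $\mathcal L$, and $ZP=A^*CJ^*P$. Every element of $\mathcal K$ is a sum of products $Y_1\cdots Y_jC$, with $C$ of this kind and $Y_1,\dots,Y_j\in L$. The general case thus follows from Lemma IV.1.

By Lemma IV.2(i), applied to a real basis of $\mathcal K$, there is a real linear map $C\mapsto Z(C)$ from $\mathcal K$ to $T_{B'}$ with $Z(C)P=A^*YCJ^*P$. The operator
$$\big(Z(C)-A^*YCJ^*\big)P'$$
is supported on the $\mu$-dimensional space $\operatorname{ran}(P'-P)$, and its range lies in $\operatorname{ran}B'$. Such operators form a real space of dimension at most $2\mu k$. Hence the two conditions
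$$Z(C)P'=A^*YCJ^*P'\qquad\text{and}\qquad\Psi_{Z(C)}(H)=0$$
define a real subspace of $\mathcal K$ of codimension at most $2\mu k+e\le9\mu k$.

Cancelling $A^*$ and $A$ in the identity $B'B'^\dagger B'=B'$ gives $YAB'^\dagger A^*Y=Y$. For $C$ in the subspace just defined, Proposition III.4(ii) therefore gives
$$0=\operatorname{tr}\big(WZ(C)B'^\dagger Z(C)\big)=\operatorname{tr}(WJC^*YCJ^*)=\operatorname{tr}(YC\widetilde HC^*).$$
By $(*)$, the form $\operatorname{tr}(YC\widetilde HC^*)$ on $\mathcal K$ has rank at most $9\mu k$.

Let $E\in\mathfrak A$ be the projection onto $\ker Y$. The form $\operatorname{tr}(EC\widetilde HC^*)$ depends only on $EC$, so its rank is at most $\mu n\le\mu k$. The sum of the two forms thus has rank at most $10\mu k$. Since $Y+E$ is invertible, (8) shows that this rank equals $\sum_ir_i\operatorname{rank}\varphi_i(\widetilde H)$. $\square$

Forms of small rank depend on few parameters. We now use this to show that $\Sigma$ is flat in many directions, which in turn forces $L$ to be small.

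**Proposition IV.4.** *If $k\ge\kappa$, then $\dim L\le10k\sqrt{nk}$.*

*Proof.* We may assume that $\dim L\ge2$. Let $\theta=\sqrt{20nk}$. Call an index $i$ *large* if $r_i\ge\theta\nu_i$, and *small* otherwise. Let $L_0$ consist of the elements of $L$ whose components at all small indices vanish. Then
$$\dim L-\dim L_0\le\sum_{i\text{ small}}r_i^2\le\theta\sum_ir_i\nu_i=\theta k.\tag{9}$$
Define a real linear map on $M_n^h$ by $\varphi(H)=(\varphi_i(H))_{i\text{ large}}$. For $Y\in L$, write $\psi_Y=\Psi_{A^*YA}$. By (8),
$$Z\in L_0,\quad\varphi(H)=0\quad\Longrightarrow\quad\psi_Z(H)=0.\tag{10}$$

Let $\mathcal D_\mu$ be the semialgebraic set of tuples $(f_i)_{i\text{ large}}$ in which $f_i$ is a Hermitian form on $\mathcal K_i$ and $\sum r_i\operatorname{rank}f_i\le10\mu k$. For large $i$ we have $\dim\mathcal K_i\le n\nu_i\le nr_i/\theta$. Hence (A2) gives
$$\dim\mathcal D_\mu\le\frac{2n}\theta\cdot10\mu k=\mu\theta.\tag{11}$$

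Call a stable point $Y$ *flat* if
$$\operatorname{codim}_{L_0}\{Z\in L_0:Z\ker Y=0\}\le(\theta+1)\dim\ker Y.$$

*Step 1: flat points are dense in $\Sigma$.* Every non-empty open subset of $\Sigma$ contains a non-empty open semialgebraic subset $\Sigma_0$ consisting of stable points whose kernels have a common dimension $\mu$. We will find a flat point in $\Sigma_0$.

The set
$$\mathcal N=\{Y\in L:A^*YA\text{ is not spanning}\}$$
is algebraic, and it does not contain $I$. By (A1), the closure of $\mathcal N\setminus\Sigma$ meets $\Sigma$ in a set of dimension less than $\dim L-1=\dim\Sigma_0$. After shrinking $\Sigma_0$, we may assume that it misses this closure.

By Proposition IV.3 and (A4), after shrinking $\Sigma_0$ again, there is a $C^1$ map $g\colon\Sigma_0\to M_n^h\setminus\mathcal S^\perp$ such that
$$\psi_Y(g(Y))=0\quad\text{and}\quad\varphi(g(Y))\in\mathcal D_\mu,\qquad Y\in\Sigma_0.$$
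Fix $Y\in\Sigma_0$. Consider the matrices $Z\in L_0$ which are tangent to $\Sigma_0$ at $Y$ and lie in the kernel of the derivative of $\varphi\circ g$. By (11) and (A3), they form a subspace of codimension at most $1+\mu\theta$ in $L_0$.

Take such a $Z$. Put $H=g(Y)$, and let $\dot H$ be the derivative of $g$ at $Y$ in the direction $Z$. Differentiating $\psi_Y(g(Y))=0$ gives $\psi_Z(H)+\psi_Y(\dot H)=0$. Since $\varphi(\dot H)=0$, (10) gives $\psi_Z(\dot H)=0$. Together, these identities show that
$$\psi_{Y+sZ}(H+s\dot H)=0\qquad\text{for all }s\in\mathbb R.$$
For small $s$ we have $H+s\dot H\notin\mathcal S^\perp$, and hence $Y+sZ\in\mathcal N$. Near $Y$, the set $\mathcal N$ is contained in $\Sigma$. Thus $Y+sZ\ge0$ for small $s$, and (7) gives $Z\ker Y=0$. This proves that $Y$ is flat.

*Step 2: $\dim L_0\le(\theta+1)k$.* First, no non-zero $Z\in L$ annihilates the kernels of all flat points. To see this, let $t$ be an eigenvalue of $Z$ of largest modulus, so that $I-Z/t\in\Sigma$. By Step 1, there are flat points $Y_j\to I-Z/t$. Choose unit vectors $v_j\in\ker Y_j$ and pass to a subsequence converging to $v$. Then $Zv=tv\ne0$, so $Zv_j\ne0$ for large $j$.

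We now choose kernels $V_1,V_2,\dots$ of flat points inductively. Suppose that some non-zero $Z\in L_0$ annihilates $V_1,\dots,V_j$. Choose the kernel $V_{j+1}$ of a flat point so that $ZV_{j+1}\ne0$. By Lemma IV.2(iii), $Z$ is injective on $V_{j+1}$. Hence
$$V_{j+1}\cap(V_1+\dots+V_j)=0.$$
The process therefore stops, with $\sum_j\dim V_j\le k$, and at that stage no non-zero element of $L_0$ annihilates all the $V_j$. By flatness,
$$\dim L_0\le(\theta+1)\sum_j\dim V_j\le(\theta+1)k.$$

Combining Step 2 with (9), we obtain $\dim L\le(2\theta+1)k\le10k\sqrt{nk}$. $\square$

**Theorem IV.5.** *There is a positive spanning matrix in $M_m(\mathcal S)$ whose rank $k$ satisfies*
$$\sqrt k\le\sqrt\kappa+10\sqrt n,\qquad\text{where }\kappa=m\sqrt{c+1}.$$

*Proof.* Take the matrix $B$ chosen above. If $k<\kappa$, there is nothing to prove. Otherwise, (6) and Proposition IV.4 give
$$k^{3/2}(\sqrt k-\sqrt\kappa)\le k^2-\kappa^2\le\dim L\le10k^{3/2}\sqrt n.\qquad\square$$

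## V. Applications to complexity

**Theorem V.1.** *For all $n\in\mathbb N$ and $1\le d\le n^2$,*
$$\lceil\sqrt d\,\rceil\,\lfloor\sqrt{n^2-d}\rfloor\ \le\ \Gamma(n,d)\ \le\ \Big(\big(d(n^2-d)\big)^{1/4}+13\sqrt n\Big)^2.$$

*Proof.* The lower bound is contained in Corollary II.2. For the upper bound, let $\mathcal S\subseteq M_n$ have dimension $d$. In the notation of Section IV,
$$\kappa\le(\sqrt d+1)\sqrt{c+1}\le\sqrt{dc}+\sqrt d+\sqrt{c+1}\le\sqrt{dc}+2n.$$
Lemma III.1 and Theorem IV.5 now give
$$\sqrt{\gamma(\mathcal S)}\le\sqrt k+\sqrt n\le\sqrt\kappa+11\sqrt n\le(dc)^{1/4}+13\sqrt n.\qquad\square$$

Quantum complexity is submultiplicative under tensor products, and the inequality can be strict [6, Propositions IV.5 and IV.12]. The *regularised complexity*
$$\gamma^\infty(\mathcal S)=\lim_{r\to\infty}\gamma(\mathcal S^{\otimes r})^{1/r}$$
therefore exists and is at most $\gamma(\mathcal S)$. Define $\Gamma^\infty(n,d)$ and $\Gamma^\infty(n)$ by maximising $\gamma^\infty$ in place of $\gamma$.

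**Corollary V.2.** (i) *For $n\ge2$,*
$$\tfrac12n^2-2\le\Gamma^\infty(n)\le\Gamma(n)\le\tfrac12n^2+19n^{3/2}+169n.$$

(ii) *Let $1\le d<n^2$ and $\delta=\min\{d,n^2-d\}$. Then*
$$\max\{\tfrac12,\,1-\delta^{-1/2}\}\le\frac{\Gamma^\infty(n,d)}{\sqrt{d(n^2-d)}}\le\frac{\Gamma(n,d)}{\sqrt{d(n^2-d)}}\le\big(1+16\,\delta^{-1/4}\big)^2.$$
*In particular, both ratios lie between absolute positive constants, and both tend to $1$ as $\delta\to\infty$.*

*Proof.* (i) The upper bound follows from Theorem V.1, since $d(n^2-d)\le n^4/4$. For the lower bound, let $a$ be the integer nearest to $n/\sqrt2$. Then $a<n$ and $|a^2-n^2/2|\le n$. Corollary II.2, with $d=n^2-a^2$, gives
$$\Gamma^\infty(n)^2\ge a^2(n^2-a^2)\ge\tfrac14n^4-n^2\ge\big(\tfrac12n^2-2\big)^2.$$

(ii) Put $c=n^2-d$. By Corollary II.2, the first ratio is at least $\lfloor\sqrt c\rfloor/\sqrt c$, which gives the lower bound. The upper bound follows from Theorem V.1, since $dc\ge n^2\delta/2$ and $13\cdot2^{1/4}<16$. $\square$

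**Remark V.3.** **(i)** The channel that gives the upper bound in Theorem V.1 has at most $\lceil\sqrt d\,\rceil+1$ Kraus operators. Every channel with the same confusability graph needs at least $\lceil\sqrt d\,\rceil$. The bound on the output is thus achieved with an environment whose dimension is within one of the minimum.

**(ii)** Let $V\colon\mathbb C^n\to\mathbb C^k\otimes\mathbb C^p$ be a Stinespring isometry of a channel $\Phi\colon M_n\to M_k$. Then $\mathcal S_\Phi$ is the range of the map $y\mapsto V^*(I_k\otimes y)V$ on $M_p$; see [4]. Every unital completely positive map $M_p\to M_n$ with $k$ Kraus operators has this form. Corollary V.2(i) can therefore be read as follows. Every operator subsystem of $M_n$ is the range of a unital completely positive map on a matrix algebra with at most $(\frac12+o(1))n^2$ Kraus operators, and the constant $\frac12$ is optimal.

**(iii)** Some error term is necessary in the upper bound. The operator system of [6, Proposition IV.12] has $n=2$, $d=3$ and $\gamma=3$, whereas $\lceil\sqrt d\,\rceil\sqrt{n^2-d}=2$. We have not optimised the numerical constants, and for small $n$ the bound of [10] is better than ours. We have not determined the order of $\Gamma(n)-n^2/2$ beyond the estimates in Corollary V.2(i).

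## Appendix: Semialgebraic sets

We use the following standard facts; see [2, Chapter 2] and [3, Chapters 4, 6 and 7]. The dimension of a semialgebraic set is always its real dimension.

**(A1)** A proper algebraic subset of $\mathbb R^l$ has dimension less than $l$. Linear maps do not increase the dimension of a semialgebraic set. If $X$ is semialgebraic and non-empty, then $\dim(\overline X\setminus X)<\dim X$.

**(A2)** The Hermitian forms of rank exactly $\rho$ on $\mathbb C^l$, where $0\le\rho\le l$, form a semialgebraic set of dimension $2\rho l-\rho^2\le2\rho l$. Dimensions add under products, and the dimension of a finite union is the largest of the dimensions of its members.

**(A3)** If a $C^1$ map on a manifold takes its values in a semialgebraic set of dimension $t$, then its derivative has rank at most $t$ everywhere. Otherwise, its composition with a suitable linear map to $\mathbb R^{t+1}$ would have an image with non-empty interior, contrary to (A1).

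**(A4)** Let $M$ be a non-empty semialgebraic smooth submanifold of a Euclidean space. Let $R\subseteq M\times\mathbb R^l$ be a semialgebraic set whose projection to $M$ is surjective. Then $R$ contains the graph of a semialgebraic map $M\to\mathbb R^l$, and every such map is $C^1$ on a non-empty open subset of $M$.

## References

[1] A. I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* 13 (1995).

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[4] R. Duan, S. Severini and A. Winter, Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number, *IEEE Trans. Inform. Theory* 59 (2013); arXiv:1002.2514.

[5] P. Erdős, A. W. Goodman and L. Pósa, The representation of a graph by set intersections, *Canad. J. Math.* 18 (1966).

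[6] R. H. Levene, V. I. Paulsen and I. G. Todorov, Complexity and capacity bounds for quantum channels, *IEEE Trans. Inform. Theory* 64 (2018); arXiv:1710.06456.

[7] T. Mignon and N. Ressayre, A quadratic bound for the determinant and permanent problem, *Int. Math. Res. Not.* (2004).

[8] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* 23 (1998).

[9] C. E. Shannon, The zero error capacity of a noisy channel, *IRE Trans. Inform. Theory* 2 (1956).

[10] M. E. Shirokov and T. V. Shulman, On superactivation of zero-error capacities and reversibility of a quantum channel, *Comm. Math. Phys.* 335 (2015); arXiv:1309.2610.

[11] N. Weaver, The "quantum" Turán problem for operator systems, *Pacific J. Math.* 301 (2019); arXiv:1802.07394.

[12] A. Yabe, Bi-polynomial rank and determinantal complexity, arXiv:1504.00151.
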